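\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}

\title{\bf The HJB Equation for Liquidation in a Defaultable Market: a Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In this paper we revisit the HJB equation of Hern\'andez-Hern\'andez, Moreno-Franco and P\'erez for the liquidation of a large position under default risk. For a bilinear default cost and a discount rate above the drift, their main theorem asserts that the equation has an explicit classical solution away from the credit barrier. We prove this, under the same hypotheses, by writing the solution as one integral and differentiating under the integral sign. Their formula has to be corrected in the selling region below the barrier, where we show that it is not differentiable. We also show that the solution is not the value function of their control problem, although each of its two pieces is the value function for a constant default intensity.
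\end{abstract}

\section{Introduction}

An investor who holds a large block of shares cannot take the price as given, since each sale lowers the price at which the remaining shares are sold. Finding the best schedule of sales is the problem of optimal liquidation. We refer to Bertsimas and Lo \cite{BL} and Almgren and Chriss \cite{AC} for the basic models.

When the price is a geometric Brownian motion and the impact is multiplicative, one obtains a singular control problem, whose infinite-horizon HJB equation was solved by Guo and Zervos \cite{GZ}. Hern\'andez-Hern\'andez, Moreno-Franco and P\'erez \cite{HMP} add a default time, whose intensity is switched on while a credit index is below a barrier. Their main result, \cite[Theorem 3.1]{HMP}, describes an explicit solution of the HJB equation, smooth away from the barrier, when the default cost is bilinear and the discount rate exceeds the drift. Above the barrier their argument quotes \cite{GZ}. Below it, a candidate is found by smooth fit and examined in three regions, with a long sign analysis in the region of partial sales. We know of no other proof.

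Here we treat all regions, on both sides of the barrier, at once. We continue the power function $z^n$ by its tangent at $z=1$, and integrate rescaled copies of this function over the inventory. One inequality in the HJB equation then says that a convex function lies above its tangent. The other says that the integral of a non-positive function is non-positive. There is no smooth-fit system to solve, no derivatives have to be matched, and no result of \cite{GZ} or \cite{HMP} is used.

Two statements of \cite{HMP} are false as printed, so we specify what is proved. We obtain the existence and regularity asserted in \cite[Theorem 3.1]{HMP} for all parameters allowed there. The free boundary, the formula above the barrier and the formula in the waiting region are those of \cite{HMP}. In the selling region below the barrier, the printed formula is not differentiable (Proposition \ref{prop:kink}), and we replace it by the only formula compatible with the rest of the statement. Secondly, the verification theorem \cite[Theorem 3.3]{HMP} fails with either formula (Proposition \ref{prop:notV}). We prove a substitute for constant intensities (Proposition \ref{prop:const}), but we do not determine the value function for the switching intensity.

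The idea of solving a singular control problem by integrating the values of stopping problems is classical; see Karatzas and Shreve \cite{KS84}, El Karoui and Karatzas \cite{EK} and Baldursson and Karatzas \cite{BK}. Our integrand is the value of McKean's perpetual call \cite{M}. In a model with price impact, Ferrari and Koch \cite{FK} identify the derivative of the value function in the direction of sales with a stopping value, and use block sales that end on a curved boundary. The closest work is that of Dammann and Ferrari \cite{DF}, who express the value of a liquidation problem with multiplicative impact, without default, as an integral of stopping values. For zero intensity, our formula \eqref{eq:int} is the full-information case of theirs. What we add is that, once a bilinear term is subtracted, the default cost only rescales the call attached to each share. The rescaling is monotone in the inventory, and this makes the verification immediate.

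Section \ref{sec:model} recalls the model. Section \ref{sec:control} states the theorem, compares it with the printed version and discusses the value function. An example is given in Section \ref{sec:example}. The proof of the theorem is in the Appendix, and it uses none of the propositions.

\section{Market impact model}\label{sec:model}

We work with the model of \cite{HMP}. Let $W^0$ and $W^1$ be Brownian motions with correlation $\rho\in[-1,1]$, relative to a filtration satisfying the usual conditions. The credit index $W^1$ starts from $w\in\R$.

\medskip\noindent
{\bf Default time.} Fix $\lambda>0$ and a barrier $b$. Let $U$ be a unit exponential variable independent of the filtration, and put
\[
h(t):=\lambda\int_0^t\one_{\{W^1_s<b\}}\dd s,\qquad \tau:=\inf\{t>0:h(t)>U\}.
\]

\medskip\noindent
{\bf Investor's position.} The investor starts with $y\geq0$ shares. Her cumulative sales before default are described by an adapted, left-continuous, non-decreasing process $\xi$ with $\xi_0=0$ and $\xi\leq y$; a block sale at time zero is allowed. We write $\cA(y)$ for the set of these processes and $Y_t:=y-\xi_t$ for the inventory.

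\medskip\noindent
{\bf Stock price process.} Let $\mu\in\R$, $\sigma\neq0$ and $\gamma>0$. The price before default is
\[
\tilde X_t:=X^0_t\ee^{-\gamma\xi_t},\qquad\text{where}\quad \dd X^0_t=X^0_t(\mu\,\dd t+\sigma\,\dd W^0_t),\quad X^0_0=x>0.
\]
The revenue from sales, including block sales, is $\tilde X_t\circ\dd\xi_t:=-\gamma^{-1}X^0_t\,\dd(\ee^{-\gamma\xi_t})$.

\section{Stochastic control problem}\label{sec:control}

Each share sold costs $C$ (denoted by $C^s$ in \cite{HMP}), default costs $K\tilde X_\tau Y_\tau$, and payments are discounted at rate $\delta$. As in \cite{HMP}, we assume throughout that
\begin{equation}\label{eq:ass}
\gamma,\ \lambda,\ \delta,\ C,\ K>0,\qquad \sigma\neq0,\qquad \delta>\mu.
\end{equation}
With the default time integrated out, the criterion \cite[(3.3)]{HMP} is
\begin{equation}\label{eq:J}
J_{x,y,w}(\xi):=\E\int_{[0,\infty)}\ee^{-\delta t-h(t)}\Big[\tilde X_t\circ\dd\xi_t-C\,\dd\xi_t-\lambda\one_{\{W^1_t<b\}}K\tilde X_tY_t\,\dd t\Big],
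\end{equation}
and the value function is $V(x,y,w):=\sup_{\xi\in\cA(y)}J_{x,y,w}(\xi)$. Writing
\[
\cL v:=\tfrac12\sigma^2x^2v_{xx}+\mu xv_x+\tfrac12v_{ww}+\rho\sigma xv_{xw}-\delta v,
\]
the HJB equation and its boundary conditions are
\begin{gather}
\max\big\{\cL v-\lambda\one_{\{w<b\}}[v+Kxy],\ -\gamma xv_x-v_y+x-C\big\}=0,\label{eq:HJB}\\
v(x,0,w)=v(0,y,w)=0.\label{eq:bc}
\end{gather}

\subsection{Explicit solution to the HJB equation}

Let $\ell\in\{0,\lambda\}$ stand for the intensity on one side of the barrier. Since $\delta>\mu$, the equation
\begin{equation}\label{eq:n}
\tfrac12\sigma^2n(n-1)+\mu n-(\delta+\ell)=0
\end{equation}
has exactly one root $n_\ell>1$. Define
\begin{gather}
\kappa_\ell:=\frac{\ell K}{\delta+\ell-\mu},\qquad
G_\ell(y):=\frac{n_\ell C}{(n_\ell-1)[1+\kappa_\ell(1+\gamma y)]},\label{eq:G}\\
B_\ell(y):=\frac{C\ee^{-\gamma n_\ell y}}{n_\ell-1}\int_0^y\frac{\ee^{\gamma n_\ell u}}{G_\ell(u)^{n_\ell}}\,\dd u.\notag
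\end{gather}
In the notation of \cite{HMP}, $n_\lambda=n_1$, $B_\lambda=B$ and $G_0\equiv F_0$.

A sale of $s$ shares moves $(x,y)$ to $(x\ee^{-\gamma s},y-s)$. As $G_\ell$ is non-increasing, the map $s\mapsto\ee^{\gamma s}G_\ell(y-s)$ is strictly increasing on $[0,y]$. Hence, for $G_\ell(y)<x\leq G_\ell(0)\ee^{\gamma y}$, there is a unique $s=\Y_\ell(x,y)\in(0,y]$ such that
\begin{equation}\label{eq:Y}
x\ee^{-\gamma s}=G_\ell(y-s).
\end{equation}
We set $\Y_\ell(x,y):=0$ for $x\leq G_\ell(y)$, and $\Y_\ell(x,y):=y$ for $x>G_\ell(0)\ee^{\gamma y}$.

The following is the corrected form of \cite[Theorem 3.1]{HMP}. It is proved in Appendix \ref{app}.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:ass}. For $\ell\in\{0,\lambda\}$, and with $s=\Y_\ell(x,y)$, let
\begin{equation}\label{eq:sol}
v^{(\ell)}(x,y):=
\begin{cases}
x^{n_\ell}B_\ell(y)-\kappa_\ell xy&\text{if }0\leq x\leq G_\ell(y),\\[4pt]
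v^{(\ell)}(G_\ell(y-s),y-s)&\\
\quad+\frac{x}{\gamma}[1-\ee^{-\gamma s}]-Cs&\text{if }G_\ell(y)<x\leq G_\ell(0)\ee^{\gamma y},\\[4pt]
\frac{x}{\gamma}[1-\ee^{-\gamma y}]-Cy&\text{if }x>G_\ell(0)\ee^{\gamma y}.
\end{cases}
\end{equation}
Then the function
\[
v(x,y,w):=v^{(0)}(x,y)\one_{\{w\geq b\}}+v^{(\lambda)}(x,y)\one_{\{w<b\}}
\]
belongs to $\mathcal C^{2,1,2}\big((0,\infty)\times[0,\infty)\times(\R\setminus\{b\})\big)$, solves \eqref{eq:HJB} on this set, and satisfies \eqref{eq:bc}. Moreover,
\begin{equation}\label{eq:int}
v^{(\ell)}(x,y)=\frac{C}{n_\ell-1}\int_0^y\varphi_\ell\bigg(\frac{x\ee^{-\gamma(y-u)}}{G_\ell(u)}\bigg)\dd u-\kappa_\ell xy,
\end{equation}
where $\varphi_\ell(z):=z^{n_\ell}$ for $0\leq z\leq1$, and $\varphi_\ell(z):=1+n_\ell(z-1)$ for $z>1$.
\end{theorem}

\begin{remark}
For $\ell=0$ we have $\Y_0=\gamma^{-1}\ln(x/F_0)$ in the middle region, and
\[
B_0(y)=\frac{F_0^{1-n_0}}{\gamma n_0^2}\,[1-\ee^{-\gamma n_0y}].
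\]
Thus $v^{(0)}$ is exactly the function in \cite[(3.12)]{HMP}. For $\ell=\lambda$, put $m:=1+\gamma y+1/\kappa_\lambda$. Then $G_\lambda(y-s)=G_\lambda(y)m/(m-\gamma s)$, and the solution of \eqref{eq:Y} is
\[
\Y_\lambda(x,y)=\frac1\gamma\Big[m-\Lambda\big(m\ee^{m}G_\lambda(y)/x\big)\Big],
\]
where $\Lambda$ is Lambert's function, the inverse of $q\mapsto q\ee^q$ on $(0,\infty)$.
\end{remark}

Let $\hat v$ denote the function printed in \cite[(3.13)]{HMP} in place of $v^{(\lambda)}$. It is given by the first line of \eqref{eq:sol} for $x\leq G_\lambda(y)$, by the third line for $x>G_\lambda(y)\ee^{\gamma y}$, and in between by
\begin{equation}\label{eq:printed}
\hat v(x,y)=\hat v(G_\lambda(y),y-s)+\frac{x}{\gamma}[1-\ee^{-\gamma s}]-Cs,\qquad s=\frac1\gamma\ln\frac{x}{G_\lambda(y)}.
\end{equation}
The threshold rises as the inventory falls, so the sale in \eqref{eq:printed} goes past the free boundary. The appendix of \cite{HMP} invokes smooth fit at $(G_\lambda(y),y-s)$, a point that is not on that boundary.

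\begin{proposition}\label{prop:kink}
Assume \eqref{eq:ass}. For every $y>0$, the function $\hat v(\cdot,y)$ is not differentiable at $\bar x:=G_\lambda(y)\ee^{\gamma y}$.
\end{proposition}

\begin{proof}
Write $n=n_\lambda$, $\kappa=\kappa_\lambda$, $p=G_\lambda(y)$ and $\zeta=p/G_\lambda(0)\in(0,1)$. Since $p\leq G_\lambda(y-s)$, formula \eqref{eq:printed} reads
\[
\hat v(x,y)=p^nB_\lambda(y-s)-\kappa p(y-s)+\frac{x-p}{\gamma}-Cs .
\]
Now $\gamma x\,\partial_xs=1$ and $p^nB_\lambda'(0)=C\zeta^n/(n-1)$, so that
\[
\gamma\bar x\,\hat v_x(\bar x-,y)=\bar x-C+\kappa p-\frac{C\zeta^n}{n-1},\qquad
\gamma\bar x\,\hat v_x(\bar x+,y)=\bar x-p.
\]
As $(1+\kappa)p=nC\zeta/(n-1)$, the second expression exceeds the first by
\[
\frac{C}{n-1}\big[\zeta^n-1-n(\zeta-1)\big]>0.\qedhere
\]
\end{proof}

\begin{remark}
The correction is forced. Suppose that a $\mathcal C^1$ function vanishes at $y=0$, agrees with $\hat v$ for $x\leq G_\lambda(y)$, and satisfies the gradient constraint with equality for $x\geq G_\lambda(y)$, as intended in \cite{HMP}. The integration in Step (iii) of Appendix \ref{app} then shows that it equals $v^{(\lambda)}$.
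\end{remark}

\subsection{Relation with the value function}

In \cite[Theorem 3.3]{HMP} it is asserted that the explicit solution dominates $V$. The argument applies It\^o's formula across $w=b$, where the solution is discontinuous. The conclusion already fails in the waiting region, where $\hat v=v^{(\lambda)}$.

\begin{proposition}\label{prop:notV}
Assume \eqref{eq:ass}, and let $w<b$ and $y>0$. Then $V(x,y,w)>v(x,y,w)$ for all sufficiently small $x>0$.
\end{proposition}

\begin{proof}
Let $N_t:=\ee^{-\delta t-h(t)}X^0_t/x$, which does not depend on $x$, and put
\[
I_-:=\E\int_0^\infty N_t\one_{\{W^1_t<b\}}\dd t,\qquad
I_+:=\E\int_0^\infty N_t\one_{\{W^1_t\geq b\}}\dd t>0.
\]
We have $\dd N_t=-(\delta-\mu+\lambda\one_{\{W^1_t<b\}})N_t\,\dd t+\sigma N_t\,\dd W^0_t$. Since $0<N_t\leq\ee^{-\delta t}X^0_t/x$, the stochastic integral is a martingale and $\E N_t\to0$. Therefore
\[
1=(\delta+\lambda-\mu)I_-+(\delta-\mu)I_+,
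\]
which gives $\lambda KI_-<\kappa_\lambda$. The strategy $\xi\equiv0$ earns $-\lambda KI_-xy$. Hence, for $x\leq G_\lambda(y)$,
\[
V(x,y,w)-v(x,y,w)\geq(\kappa_\lambda-\lambda KI_-)xy-x^{n_\lambda}B_\lambda(y).
\]
This is positive for small $x$, because $n_\lambda>1$.
\end{proof}

The next result identifies the problems that $v^{(0)}$ and $v^{(\lambda)}$ do solve, and explains the origin of \eqref{eq:int}. Its proof uses the classical decomposition of a monotone control into stopping times; see \cite{BK}.

\begin{proposition}\label{prop:const}
Assume \eqref{eq:ass} and let $\ell\in\{0,\lambda\}$. Let $J^\ell$ be the criterion \eqref{eq:J} with $\lambda\one_{\{W^1_t<b\}}$ replaced by the constant $\ell$, and $h(t)$ by $\ell t$. Then $\sup_{\xi\in\cA(y)}J^\ell(\xi)=v^{(\ell)}(x,y)$, and the supremum is attained by
\[
\xi^*_0=0,\qquad \xi^*_t=\Y_\ell\Big(\max_{s\leq t}X^0_s,\,y\Big)\quad\text{for }t>0.
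\]
\end{proposition}

\begin{proof}
Drop the subscript $\ell$, put $r:=\delta+\ell$, and let discounted payoffs vanish at infinite times. We use McKean's solution of the perpetual call \cite{M}, \cite[Section 2.6]{KS98}: if $Z$ is a geometric Brownian motion with drift $\mu$ and volatility $\sigma$, and $r>\max\{\mu,0\}$, then the supremum of $\E[\ee^{-r\theta}(nZ_\theta-n+1)]$ over stopping times $\theta$ equals $\varphi(Z_0)$, and it is attained at $\inf\{t:Z_t>1\}$.

Given $\xi\in\cA(y)$ and $u\in(0,y)$, define the stopping time $\theta_u:=\inf\{t:Y_t<u\}$. By left continuity, $\theta_u<t$ if and only if $Y_t<u$. Thus $\dd\xi_t$ and $-\gamma^{-1}\dd(\ee^{-\gamma\xi_t})$ are the images on $[0,\infty)$ of $\dd u$ and $\ee^{-\gamma(y-u)}\dd u$ under $u\mapsto\theta_u$. Integrating the derivative of $u\ee^{-\gamma(y-u)}$ from $Y_t$ to $y$, we also get
\[
\tilde X_tY_t=X^0_t\bigg[y-\int_0^y\one_{\{\theta_u<t\}}(1+\gamma u)\ee^{-\gamma(y-u)}\dd u\bigg].
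\]
By the strong Markov property, $\E\int_\theta^\infty\ell K\ee^{-rt}X^0_t\,\dd t=\kappa\,\E[\ee^{-r\theta}X^0_\theta]$ for every stopping time $\theta$, and the last expectation is at most $x$. With $Z^u_t:=X^0_t\ee^{-\gamma(y-u)}/G(u)$, Fubini's theorem and \eqref{eq:G} now give
\[
J^\ell(\xi)=\frac{C}{n-1}\int_0^y\E\big[\ee^{-r\theta_u}(nZ^u_{\theta_u}-n+1)\big]\dd u-\kappa xy.
\]
By McKean's result and \eqref{eq:int}, this is at most $v^{(\ell)}(x,y)$. For $\xi^*$ we have $\theta_u=\inf\{t:Z^u_t>1\}$ for every $u\in(0,y)$, so equality holds.
\end{proof}

\section{A numerical example}\label{sec:example}

Take $\mu=0$, $\sigma^2=K=2$ and $\delta=\lambda=\gamma=C=1$. Then $n_\lambda=2$, $\kappa_\lambda=1$ and
\[
G_\lambda(y)=\frac{2}{2+y},\qquad B_\lambda(y)=\frac{2y^2+6y+5-5\ee^{-2y}}{16}.
\]
At $(x,y)=(\ee^2/2,2)$ the printed formula sells the whole position and gives $\hat v\approx1.19$. Its left and right derivatives in $x$ are $1-\frac32\ee^{-2}$ and $1-\ee^{-2}$. Formula \eqref{eq:sol} retains $u\approx0.48$ shares, where $(2+u)\ee^u=4$, and gives $v^{(\lambda)}\approx1.24$. For this inventory, complete liquidation begins only at $x=\ee^2$.

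\appendix
\section{Appendix: Proof of Theorem \ref{thm:main}}\label{app}

Fix $\ell\in\{0,\lambda\}$ and drop it from $n_\ell$, $\kappa_\ell$, $G_\ell$, $B_\ell$, $\Y_\ell$ and $\varphi_\ell$. Put
\[
\cL_\ell f:=\tfrac12\sigma^2x^2f_{xx}+\mu xf_x-(\delta+\ell)f,\qquad \cD f:=\gamma xf_x+f_y.
\]
On the side of the barrier where the intensity is $\ell$, and for a function $f$ of $(x,y)$ alone, equation \eqref{eq:HJB} reads
\begin{equation}\label{eq:red}
\max\{\cL_\ell f-\ell Kxy,\ x-C-\cD f\}=0.
\end{equation}
It is therefore enough to show that the right-hand side of \eqref{eq:int} is a $\mathcal C^{2,1}$ solution of \eqref{eq:red}, vanishes on the axes, and equals \eqref{eq:sol}.

\medskip\noindent
\textit{Step (i). Construction and regularity.} Define
\[
f(x,y):=\frac{C}{n-1}\int_0^y\varphi(z_u)\,\dd u-\kappa xy,\qquad z_u=z_u(x,y):=\frac{x\ee^{-\gamma(y-u)}}{G(u)}.
\]
Clearly $f(x,0)=f(0,y)=0$. For fixed $u$, the function $z_u$ is linear in $x$ and satisfies $\cD z_u=0$. For fixed $x>0$ and $y$, it is strictly increasing in $u$, because $G$ is non-increasing.

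Since $\varphi$ is $\mathcal C^1$, so is $f$. On $(0,\infty)$, the derivative $\varphi'$ is locally Lipschitz, and $\varphi''$ exists and is continuous except at $1$. For each $(x,y)$ with $x>0$, we have $z_u=1$ for at most one $u$. Dominated convergence thus allows a second differentiation in $x$ under the integral sign, and shows that
\[
x^2f_{xx}=\frac{C}{n-1}\int_0^yz_u^2\varphi''(z_u)\,\dd u
\]
is jointly continuous. Hence $f\in\mathcal C^{2,1}((0,\infty)\times[0,\infty))$.

\medskip\noindent
\textit{Step (ii). Verification of the equation.} As $\cD z_u=0$, only the upper limit contributes when $\cD$ is applied to the integral, so
\[
\cD f=\frac{C}{n-1}\varphi(z_y)-\kappa x(1+\gamma y),\qquad z_y=\frac{x}{G(y)}.
\]
By \eqref{eq:G} we have $x[1+\kappa(1+\gamma y)]=nCz_y/(n-1)$. Since $z^n$ lies above its tangent at $1$, it follows that
\begin{equation}\label{eq:grad}
x-C-\cD f=\frac{C}{n-1}\big[1+n(z_y-1)-\varphi(z_y)\big]\leq0,
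\end{equation}
with equality when $x\geq G(y)$.

Next, \eqref{eq:n} gives $\cL_\ell\varphi=0$ on $(0,1)$, and
\[
(\cL_\ell\varphi)(z)=-\tfrac12\sigma^2n(n-1)-n(\delta+\ell-\mu)(z-1)<0\qquad\text{for }z>1.
\]
The operator $\cL_\ell$ commutes with dilations of $x$, and $\cL_\ell(-\kappa xy)=\ell Kxy$. Therefore
\begin{equation}\label{eq:gen}
\cL_\ell f-\ell Kxy=\frac{C}{n-1}\int_0^y(\cL_\ell\varphi)(z_u)\,\dd u\leq0.
\end{equation}
Equality holds when $x\leq G(y)$, because then $z_u<z_y\leq1$ for all $u<y$. Together, \eqref{eq:grad} and \eqref{eq:gen} prove \eqref{eq:red}.

\medskip\noindent
\textit{Step (iii). The explicit form.} If $x\leq G(y)$, then $\varphi(z_u)=z_u^n$ for $u\in[0,y]$, and so $f=x^nB(y)-\kappa xy$. If $x>G(y)$, let $s=\Y(x,y)$. For $0\leq q\leq s$ we have $x\ee^{-\gamma q}\geq G(y-q)$, so the equality case of \eqref{eq:grad} gives
\[
-\frac{\dd}{\dd q}f(x\ee^{-\gamma q},y-q)=(\cD f)(x\ee^{-\gamma q},y-q)=x\ee^{-\gamma q}-C.
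\]
Integrating over $[0,s]$, we obtain
\[
f(x,y)=f(x\ee^{-\gamma s},y-s)+\frac{x}{\gamma}[1-\ee^{-\gamma s}]-Cs.
\]
For $x\leq G(0)\ee^{\gamma y}$ this is the second line of \eqref{eq:sol}, by \eqref{eq:Y}. For $x>G(0)\ee^{\gamma y}$ it is the third line, since $s=y$ and $f(\cdot,0)=0$. Thus $f=v^{(\ell)}$, and the theorem is proved.\qed

\end{document}
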